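# Entropy and the ReLU integral probability metric in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ReLU integral probability metric (ReLU-IPM) compares two distributions through a single neuron. It controls the Hölder IPMs, but only when it is exponentially small in the dimension $d$. We show that, for a strongly log-concave target $P$, the only thing a single neuron can miss is a loss of entropy. If $P$ has Fisher information $O(d)$ and $Q$ is an arbitrary distribution within ReLU-IPM $d^{-k}$ of $P$, then
$$W_1(P,Q)^2\le 2\{H(P)-H(Q)\}+\varepsilon d,$$
where $H$ is differential entropy and $k$ does not depend on $d$. The constant 2 is optimal, and log-concavity cannot be replaced by Gaussian concentration. The underlying result is a stable maximum entropy principle: such a $P$ nearly maximizes entropy given a dimension-free number of its moments, and every near-maximizer is close to $P$. We give applications to distribution estimation and fair representation learning.

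## 1 Introduction

Many learning procedures match a distribution $Q$, produced by a generator or an encoder, to a target $P$ by reducing an integral probability metric (IPM)
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(P-Q)\Big|.$$
The discriminator class $\mathcal F$ has to be small for the metric to be estimable. The guarantee one wants usually concerns a large class, such as all Lipschitz functions.

Park et al. (2025) take $\mathcal F$ to consist of single ReLU neurons. Their metric $d_{\rm ReLU}$ can be estimated at the rate $n^{-1/2}$. On the unit ball it controls the IPM of the Hölder class $\mathcal H_d^\beta$:
$$d_{\mathcal H^\beta_d}(P,Q)\le c\,d_{\rm ReLU}(P,Q)^{2\beta/(d+3)},\qquad \beta<(d+3)/2.\tag{1}$$
The metric is intended for high-dimensional data. There, however, (1) is informative only when $d_{\rm ReLU}$ is exponentially small, which takes exponentially many observations to verify.

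Some obstruction is unavoidable. The empirical measure of polynomially many Gaussian points is close to the Gaussian in ReLU-IPM and far from it in Wasserstein distance. This is the mode collapse described by Arora et al. (2017). It leaves open whether a learned distribution can deceive a single neuron in any other way.

We prove that it cannot, when the target is strongly log-concave. At inverse polynomial accuracy in ReLU-IPM, the squared Wasserstein distance is at most twice the entropy that $Q$ has lost, up to $\varepsilon d$. No shape, smoothness or concentration property of $Q$ is assumed. This matters in applications, where $Q$ is the output of a training algorithm.

Section 2 discusses earlier work and Section 3 states the main results. Sections 4 and 5 treat distribution estimation and fair representation learning, and Section 6 lists open questions. All proofs are in the appendices.

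**Notations.** Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $|\cdot|_{\rm op}$ for the operator norm and $\mathbf I$ for the identity matrix. The vector $G$ is standard Gaussian and independent of everything else, and $W_p$ is the $p$-Wasserstein distance. For a law with density $p$, the entropy is $H=-\int p\log p$ and the Fisher information is $I=\int|\nabla p|^2/p$. We set $H=-\infty$ when there is no density.

## 2 Review of existing results

**Distribution-free comparisons.** Bounds such as (1) are quantitative Cramér–Wold theorems. Their exponents are necessarily of order $1/d$. See Niles-Weed and Shkrob (2026) for nearly sharp results on sliced Wasserstein distances.

**Restrictions on both measures.** Bai et al. (2019) design discriminators that control the Wasserstein distance within particular generator families. The closest work to ours is arXiv:2612.27425. It bounds the distance between two laws with nearly equal low-order moments, with explicit rates, under regularity assumptions on both laws. Here one of the two laws is arbitrary, so moments alone cannot give a bound.

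**Maximum entropy and transport inequalities.** For strongly log-concave $P=e^{-V}$, the inequality of Talagrand (1996), as extended by Otto and Villani (2000), reads
$$\tfrac12W_2(P,Q)^2\le H(P)-H(Q)+\int V\,d(Q-P).\tag{2}$$
The last term vanishes if $V$ is a polynomial and the moments agree. Barron and Sheu (1991) study maximum entropy approximation of smooth densities in fixed dimension. In high dimensions, approximating $V$ in $L^2(P)$ does not control the last term, because $Q$ may live on a set of negligible $P$-measure. The form of our conclusion is modelled on the finitely determined processes of Ornstein (1974), for which closeness of marginals and of entropy implies closeness in a transport metric.

**Polynomial approximation.** Bizeul and Klartag (2025) connect high-dimensional learning with polynomial approximation under log-concave measures. A dimension-free first-order Jackson inequality for strongly log-concave measures appears in arXiv:2612.44755. We use a higher-order form, which rests on the curvature inequality of Balasubramanian and Kasiviswanathan (2026).

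## 3 The ReLU-IPM in high dimensions

### 3.1 Definitions

For laws on $\mathbb R^d$ with finite first moments, let
$$d_{\rm ReLU}(P,Q)=\sup_{|\theta|=1,\ b\in\mathbb R}\Big|\int(\theta^\top x+b)_+\,d(P-Q)\Big|.$$
On the unit ball this is the metric of Park et al. (2025).

We call $P=e^{-V}$ *strongly log-concave* if $V(x)-|x|^2/2$ is convex, with the value $+\infty$ allowed. At this scale, squared distances and entropies are typically of order $d$. Dividing the variables by $\sqrt d$ gives the scale of the unit ball.

For $X\sim P$, let $P_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$. Define $Q_t$ in the same way.

### 3.2 Theoretical studies

The following theorem is the main result. Its proof is in Appendix B.4.

**Theorem 1 (ReLU-IPM and entropy bound the Wasserstein distance).** *For all $\varepsilon,L>0$ there is $k=k(\varepsilon,L)$ such that the following holds in every dimension. Let $P$ be strongly log-concave with $I(P)\le Ld$. Let $Q$ be any law with a finite first moment and $d_{\rm ReLU}(P,Q)\le d^{-k}$. Then*
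$$W_1(P,Q)^2\le2\{H(P)-H(Q)\}+\varepsilon d.$$

The condition on $I(P)$ holds, for example, when $\nabla^2V\preceq L\mathbf I$. Theorem 1 is deduced from a statement about moments. Consider the condition
$$\Big|\int x^\alpha\,d(P-Q)\Big|\le d^{-K}\quad\text{for every monomial $x^\alpha$ of degree at most }K.\tag{M$_K$}$$

**Theorem 2 (Stable maximum entropy principle).** *For all $\varepsilon,\tau>0$ there is $K=K(\varepsilon,\tau)$ such that, in every dimension, every centered strongly log-concave $P$ and every $Q$ satisfying* (M$_K$) *obey*
$$W_2(P_\tau,Q_\tau)^2\le2\{H(P_\tau)-H(Q_\tau)\}+\varepsilon d.$$
*If $I(P)\le Ld$, the same holds for $\tau=0$, with $K=K(\varepsilon,L)$.*

**Remark 1.** The Gaussian maximizes entropy given two moments, and (2) makes this property stable. Theorem 2 extends both facts, up to $\varepsilon d$, to the strongly log-concave class. The number of moments needed does not depend on the dimension.

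For smoothed entropies the criterion is also necessary. It then applies to singular and discrete $Q$, and needs no bound on $I(P)$.

**Corollary 3.** *For each $d$, let $P=P^{(d)}$ be strongly log-concave and let $Q=Q^{(d)}$ be arbitrary. Suppose that $d_{\rm ReLU}(P,Q)=O(d^{-k})$ for every $k$. Then, as $d\to\infty$,*
$$W_1(P,Q)=o(\sqrt d)\quad\Longleftrightarrow\quad H(P_\tau)-H(Q_\tau)=o(d)\ \text{ for every }\tau>0.$$

The next proposition shows that the constant and the convexity assumption both matter.

**Proposition 4.** *(i) Theorem 1 is false with any constant smaller than 2, even for standard Gaussian $P$.*

*(ii) There are $c,L>0$ and, for infinitely many $d$, laws $P,Q$ with the following properties. The law $P$ is a 1-Lipschitz image of a standard Gaussian, $I(P)\le Ld$, $d_{\rm ReLU}(P,Q)\le e^{-cd}$, and $H(Q)\ge H(P)+d$.*

### 3.3 Outline of the proof

We transport both laws to the Gaussian along the flow of Otto and Villani (2000) and Kim and Milman (2012). Chewi et al. (2025) prove stability of this flow in relative Fisher information, a quantity that is not controlled here.

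Instead, we approximate the reverse flow of $P$ by a polynomial map and evaluate that polynomial along the flow of $Q$. Its squared velocity is, up to small errors, a quadratic form $B$ that compares the Hessians of the two log-densities. Moment matching makes $B$ almost nonnegative, and $B(\mathbf I,\mathbf I)$ is the rate at which the entropy gap decays.

The main step is to show that $B(A,A)\le B(\mathbf I,\mathbf I)+o(d)$ when the matrix field $A$ approximates a contraction. This requires polynomial approximations that respect matrix products, with degrees independent of $d$. They are constructed in Lemma 7.

## 4 Application 1: Distribution estimation using the ReLU-IPM

Let $\widehat P_n$ be the empirical measure of $n$ independent observations from $P$. Let $\mathcal Q$ be any model containing $P$, for instance the set of all laws with a finite mean. Let $\widehat Q$ solve
$$\text{maximize }H(Q)\quad\text{subject to}\quad Q\in\mathcal Q,\quad d_{\rm ReLU}(Q,\widehat P_n)\le n^{-1/3},$$
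up to an additive error $\varepsilon d$ in the objective. Problems of this type are dual to fitting an energy-based model with one hidden layer; see Domingo-Enrich et al. (2021) for these models.

**Theorem 5.** *Let $P$ and $k$ be as in Theorem 1, and let $n\ge8d^{3k}$. With probability at least $1-10\sqrt{d\log n}\;n^{-1/6}$,*
$$W_1(P,\widehat Q)^2\le3\varepsilon d.$$

The sample size is polynomial in $d$ and does not depend on the size of $\mathcal Q$. The procedure makes no use of log-concavity.

## 5 Application 2: Fair representation learning with the ReLU-IPM

Let $h$ be an encoder with values in the unit ball of $\mathbb R^d$. Let $P_0^h,P_1^h$ be the laws of the representation in the two sensitive groups. For a head $g$ and a function $\phi$, the demographic parity gap is
$$\Delta{\rm DP}_\phi(g\circ h)=\Big|\int\phi\circ g\,d(P_0^h-P_1^h)\Big|.$$

Let $P=e^{-V}$ be a reference law on the ball such that $V(z)-d|z|^2/2$ is convex and $I(P)\le Ld^2$. It may be one of the two group laws. As in Park et al. (2025), each $g\in\mathcal H_d^\beta$ satisfies $|g(z)-g(z')|\le|z-z'|^{\beta\wedge1}$.

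**Theorem 6 (Level of group fairness).** *Let $k$ be as in Theorem 1, and suppose that $d_{\rm ReLU}(P,P_s^h)\le d^{-k-1/2}$ for $s=0,1$. Then, for every $\beta>0$, every $g\in\mathcal H_d^\beta$ and every 1-Lipschitz $\phi$,*
$$\Delta{\rm DP}_\phi(g\circ h)\le\sum_{s=0,1}\Big[\frac{2\{H(P)-H(P_s^h)\}}d+\varepsilon\Big]^{(\beta\wedge1)/2}.$$

An encoder that passes the single-neuron check can therefore leave a fixed gap for a Hölder head only by losing a fixed amount of entropy per coordinate.

## 6 Conclusion

For strongly log-concave targets, a single neuron together with entropy controls all Lipschitz discriminators at inverse polynomial accuracy.

Three questions remain. (1) The proof does not give a polynomial bound for $k(\varepsilon,L)$ in $1/\varepsilon$. (2) We do not know whether the results hold, with another constant, for all isotropic log-concave targets. (3) Theorem 5 concerns sample size, and we make no claim about the cost of the optimization.

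## Appendix A. Definitions and auxiliary lemmas

Fix $\tau>0$ and a centered strongly log-concave $P$. For $t\ge\tau$ write
$$\mu=P_t=e^{-V_t},\qquad\lambda_t=(1-e^{-2t})^{-1}.$$
Constants $C$ may depend on $\tau$ and on their subscripts, but never on $d,t,P,Q$.

We use the following standard facts (Bakry et al., 2014). Strongly log-concave laws have Poincaré constant at most 1. When centered, they satisfy $\mathbb E|X|^2\le d$, $\mathbb E|X|^{2j}\le C_jd^j$, and $\mathbb E(\theta^\top X-s)_+\le e^{-s^2/2}$ for $|\theta|=1$ and $s\ge1$.

Inner products and norms without a measure subscript are in $L^2(\mu)$, and $\|f\|_m^2=\sum_{j\le m}\|\nabla^jf\|^2$. The orthogonal projection $\Pi_k$ onto polynomials of degree at most $k$ acts entrywise. For a map $F$, the columns of $\nabla F$ are the gradients of its components.

Let $\nabla^*u=\nabla V_t\cdot u-\operatorname{div}u$ and $\mathsf L=\nabla^*\nabla$. The relation $\partial_a\nabla^*u=\nabla^*\partial_au+(\nabla^2V_t\,u)_a$ gives the Bochner identity
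$$\langle\nabla^*u,\nabla^*w\rangle=\int\Big\{\sum_{a,b}\partial_bu_a\,\partial_aw_b+u^\top\nabla^2V_t\,w\Big\}d\mu.\tag{3}$$

**Definition 1.** A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. Let $|S|_*$ be the largest operator norm of a flattening of $S$. A $d\times d$ matrix field $A$ is *regular* if $\sup_x|\nabla^jA(x)|_*\le C_j$ for all $j\ge0$. Statements about regular fields are uniform once the sequence $(C_j)$ is fixed.

**Lemma 1.** *If $S,T$ have order at least two, their contraction along one index has $|\cdot|_*$-norm at most $|S|_*|T|_*$. Hence regular fields are closed under products. They also satisfy $\|A\|_m\le C_m\sqrt d$.*

*Proof.* Let $a$ be the contracted index. A flattening splits the other indices of $S$ into rows $I$ and columns $I'$, and those of $T$ into rows $J$ and columns $J'$. Either $I$ and $J'$ are both nonempty, or $I'$ and $J$ are.

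In the first case the flattening is the composition of $T:J'\to(a,J)$ and $S:(I',a)\to I$, each tensored with an identity. The second case is symmetric. The last claim follows from $|S|\le\sqrt d\,|S|_*$. ∎

For a strongly log-concave vector $X$, the *Appell tensors* $\mathsf A_j$ are defined by
$$e_z(x):=\frac{e^{z\cdot x}}{\mathbb Ee^{z\cdot X}}=\sum_j\frac{\mathsf A_j(x)\cdot z^{\otimes j}}{j!}.$$
For a symmetric tensor $c$, the polynomial $p=c\cdot\mathsf A_j$ has $\nabla^jp=j!\,c$ and $\mathbb E\nabla^ip=0$ for $i\ne j$. Iterating the Poincaré inequality gives
$$\|c\cdot\mathsf A_j\|_{L^2}\le j!\,|c|.\tag{4}$$

Identify a homogeneous polynomial of bidegree $(i,j)$ in $(z,w)$ with an operator from symmetric $j$-tensors to symmetric $i$-tensors. Call a formal series *bounded* if these operators have norms at most $C_{ij}$.

The operator of a product is a compression of the tensor product of the operators, also when one factor is matrix-valued. Hence bounded series are closed under products. Scalar bounded series with constant term 1 are also closed under inverses and logarithms.

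**Lemma 2.** *The series $E(z,w)=\mathbb E[e_ze_w]$ is bounded, and $e_ze_w=E(z,w)\,e_{z+w}$. The cumulant tensors of $X$ satisfy $|\kappa_j|_*\le C_j$ for $j\ge2$.*

*Proof.* Boundedness follows from (4) and Cauchy–Schwarz, and the identity is immediate. For $i,j\ge1$, the $(i,j)$ coefficient of $\log E$ is $\kappa_{i+j}/(i!j!)$. ∎

**Lemma 3.** *We have $\mathbf I\preceq\nabla^2V_t\preceq\lambda_t\mathbf I$, and $|\nabla^jV_t|_*\le C_je^{-t}$ for $j\ge3$. If $Q$ has compact support and $Q_t=e^{-U_t}$, then $\nabla^2U_t\preceq\lambda_t\mathbf I$.*

*Proof.* Let $\kappa_j(y)$ be the cumulants of $X$ given $e^{-t}X+\lambda_t^{-1/2}G=y$. Differentiation gives
$$\nabla^2V_t=\lambda_t\mathbf I-(e^{-t}\lambda_t)^2\kappa_2,\qquad\nabla^jV_t=-(e^{-t}\lambda_t)^j\kappa_j\quad(j\ge3).$$
The same formulas hold for $Q$. For $P$, the conditional law has a $\lambda_t$-strongly convex potential. Thus $\kappa_2\preceq\mathbf I/\lambda_t$, and Lemma 2 applies. ∎

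In particular $\nabla^2V_t$ is regular. By (3) and the commutation relation,
$$\|\nabla^*u\|^2\le\|\nabla u\|^2+\lambda_t\|u\|^2,\qquad\|\nabla^*u\|_1\le C\|u\|_2.\tag{5}$$
For compactly supported $Q$, the derivatives of $U_t$ of order at least two are bounded, with bounds depending on $Q$. This justifies the integrations by parts under $Q_t$ below.

We also use the de Bruijn and Bakry–Émery identities (Bakry et al., 2014), which hold equally for $Q_t$:
$$\frac d{dt}H(P_t)=I(P_t)-d,\qquad\frac d{dt}I(P_t)=2d-2I(P_t)-2\int|\nabla^2V_t-\mathbf I|^2dP_t.\tag{6}$$

Set $v_t(x)=\nabla V_t(x)-x$. If $X_\tau\sim P_\tau$ and $\dot X_t=v_t(X_t)$, then $X_t\sim P_t$. Let $R_t$ be the inverse flow, so that $R_t(X_t)=X_\tau$.

Separately, for fixed $t$, let $\xi_s(x)$ solve the Langevin equation $d\xi_s=-\nabla V_t(\xi_s)\,ds+\sqrt2\,dW_s$ with $\xi_0=x$. The same Brownian motion is used for all $x$.

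**Lemma 4.** *The field $\nabla R_t$ is regular and $|\nabla R_t|_{\rm op}\le1$. Moreover $|\nabla^j\xi_s|_*\le C_je^{-s}$ for $j\ge1$.*

*Proof.* By Lemma 3, the linearized inverse flow has propagators of norm at most 1. The linearized Langevin flow has propagators of norm at most $e^{-(s-r)}$ from time $r$ to time $s$. This settles the first derivatives.

For $j\ge2$, the $j$th derivative solves the linearized equation with zero initial value and a source term. By the chain rule, the source is a finite sum of derivatives of the drift, each contracted with at least two lower derivatives of the flow.

By Lemma 1 and induction, its $|\cdot|_*$-norm at time $r$ is at most $C_je^{-r}$ for the inverse flow and $C_je^{-2r}$ for the Langevin flow. Duhamel's formula completes the induction. ∎

**Lemma 5 (Bernstein and Jackson inequalities).**

*(i) If $\deg p\le k$, then $\|\nabla p\|^2\le\lambda_tk\|p\|^2$ and $\|\mathsf Lp\|^2\le\lambda_tk\|\nabla p\|^2$.*

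*(ii) For $1\le m\le k+1$,*
$$\|f-\Pi_kf\|^2\le\frac{\|\nabla^mf\|^2}{(k+1)k\cdots(k+2-m)}.$$

*(iii) For all $i,m$ there is $m'$ such that $\|f-\Pi_kf\|_i\le C_{i,m}k^{-m}\|f\|_{m'}$ for all $k\ge1$.*

Steps 1 and 2 below are due to Balasubramanian and Kasiviswanathan (2026, Lemma 4.1 and Section 5). Step 3 follows their iteration; see also Li and Zadik (2026). We include a short proof for completeness.

*Proof.* (i) By (5) and induction on $k$,
$$\|\mathsf Lp\|^2\le\|\nabla^2p\|^2+\lambda_t\|\nabla p\|^2\le\lambda_tk\|\nabla p\|^2.$$
The other bound follows from $\|\nabla p\|^2=\langle p,\mathsf Lp\rangle$.

(ii) Let $\mathsf S$ denote symmetrization, and let $\mathsf C=(1-\mathsf S)\nabla$ act on symmetric $j$-tensor fields. Its kernel in $L^2(\mu)$ is $\mathcal C_j=\{\nabla^jf:\|f\|_j<\infty\}$, by the Poincaré lemma and the Poincaré inequality. Let $\pi$ be the projection onto $\mathcal C_j$. The operator $\nabla^*$ acts on the first index of a tensor.

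*Step 1.* For $u=\nabla^{j+1}\psi$ with $\psi\in C_c^\infty$, we claim that
$$\|\pi\nabla^*u\|^2\ge\|\nabla u\|^2+\|u\|^2.\tag{7}$$
Let $\mathsf q(u,\omega)=\langle(\nabla^2V_t-\mathbf I)u,\omega\rangle$, with the matrix acting on the first index. This form is nonnegative. By (3), $\|\nabla^*u\|^2=\|\nabla u\|^2+\|u\|^2+\mathsf q(u,u)$.

Let $\omega=\mathsf C\zeta$ for a symmetric test field $\zeta$. Since $\mathsf S\omega=0$, (3) gives $\langle\nabla^*u,\nabla^*\omega\rangle=\mathsf q(u,\omega)$.

Let $Z_{pq}$ be $\nabla^2\zeta$ with its derivative indices placed in positions $p,q$. Denote the pointwise product $Z_{pq}\cdot Z_{p'q'}$ by $a_0$, $a_1$ or $a_2$ when the pairs are equal, share one position or are disjoint. Since $\nabla\omega=Z_{12}-\frac1{j+1}\sum_{q\ne1}Z_{1q}$, expansion gives
$$\sum_{a,b,I}\partial_b\omega_{aI}\,\partial_a\omega_{bI}=\frac{j}{(j+1)^2}\big\{(a_0-a_1)+(j-1)(a_0-2a_1+a_2)\big\}.$$
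This is nonnegative, because
$$a_0-a_1=\tfrac12|Z_{12}-Z_{13}|^2,\qquad a_0-2a_1+a_2=\tfrac14|Z_{12}-Z_{13}+Z_{34}-Z_{24}|^2.$$
Hence $\mathsf q(\omega,\omega)\le\|\nabla^*\omega\|^2$, and so $|\langle\nabla^*u,\nabla^*\omega\rangle|\le\mathsf q(u,u)^{1/2}\|\nabla^*\omega\|$.

Chernoff (1973) shows that all powers of a smooth symmetric first-order system on $\mathbb R^d$ with bounded leading coefficients are essentially self-adjoint on $C_c^\infty$. Applied to $\left(\begin{smallmatrix}0&\mathsf C^*\\\mathsf C&0\end{smallmatrix}\right)$, this shows that $\mathsf C^*\mathsf C$ is essentially self-adjoint. The fields $\nabla^*\omega=\mathsf C^*\mathsf C\zeta$ are therefore dense in $\mathcal C_j^\perp$. Thus $\|(1-\pi)\nabla^*u\|^2\le\mathsf q(u,u)$, which proves (7).

*Step 2.* The fields $\pi\nabla^*\nabla^{j+1}\psi$ are dense in the mean-zero part of $\mathcal C_j$. Indeed, suppose that $\nabla^jf$ is orthogonal to all of them. Then $(\nabla^*)^{j+1}\nabla^{j+1}f=0$, so $f$ is smooth by ellipticity.

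Test this equation with $\chi^{2j+2}f$, where $\chi$ is a cutoff at radius $r$. This gives $\|\chi^{j+1}\nabla^{j+1}f\|=O(1/r)$ as $r\to\infty$, so $\nabla^jf$ is constant.

By density and (7), every mean-zero $g\in\mathcal C_j$ admits $u\in\mathcal C_{j+1}$ such that
$$\|\nabla u\|^2+\|u\|^2\le\|g\|^2,\qquad\langle u,\nabla w\rangle=\langle g,w\rangle\quad(w\in\mathcal C_j,\ \|w\|_1<\infty).$$

*Step 3.* Assume $g_0=f-\Pi_kf\ne0$, and apply Step 2 repeatedly to obtain $g_1,\dots,g_{k+1}$. This is possible because $\langle g_j,\nabla^jp\rangle=\langle g_0,p\rangle=0$ for $\deg p\le j\le k$, so $g_j$ has mean zero.

Put $n_j=\|g_j\|^2>0$. For $1\le j\le k$ we have $n_j=\langle g_{j+1},\nabla g_j\rangle$, so $\|\nabla g_j\|^2\ge n_j^2/n_{j+1}$. Therefore
$$\frac{n_{j-1}}{n_j}\ge1+\frac{n_j}{n_{j+1}},\qquad\frac{n_k}{n_{k+1}}\ge1.$$
It follows that $n_{j-1}/n_j\ge k+2-j$. Now apply Cauchy–Schwarz to $n_0=\langle g_m,\nabla^mf\rangle$.

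(iii) Write $f-\Pi_kf=\sum_{s\ge0}(\Pi_{2^{s+1}k}-\Pi_{2^sk})f$, and apply (i) and (ii) to each term. ∎

## Appendix B. Proofs of theoretical results

### B.1 Polynomial approximation of matrix products

Let $M$ be a polynomial with values in matrices of any size. Let $[M]$ be the largest operator norm of $\int\nabla^jM\,d\mu$, over all $j\ge0$ and all ways of attaching each derivative index to the row or to the column. Similar norms occur in Haagerup and Pisier (1993) and in Adamczak and Wolff (2015).

**Lemma 6.** *Let $\deg M\le k$. For smooth vector fields $u,w$ whose derivatives have polynomial growth,*
$$|\langle Mu,w\rangle|\le C_k[M]\,\|u\|_k\|w\|_k.$$
*If $u$ is a polynomial of degree at most $l$, with $l\ge1$, then $\|Mu\|\le C_k[M]\,l^k\|u\|$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Let $M^{\rm r}$ and $M^{\rm c}$ be the block row and the block column formed by $\partial_1M,\dots,\partial_dM$. They have degree at most $k-1$, and $[M^{\rm r}],[M^{\rm c}]\le[M]$.

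Put $u_s=u\circ\xi_s$ and $w_s=w\circ\xi_s$. The identity ${\rm Cov}_\mu(f,g)=\int_0^\infty\langle\nabla f,\nabla e^{-s\mathsf L}g\rangle ds$, applied entrywise, gives
$$\langle Mu,w\rangle=\Big\langle\Big(\int M\,d\mu\Big)u,w\Big\rangle+\int_0^\infty\mathbb E\big\{\langle M^{\rm r}\nabla u_s,w_s\rangle+\langle M^{\rm c}u_s,\nabla w_s\rangle\big\}ds.$$
Here the gradients are stacked as vectors. By the chain rule, Lemma 4 and the invariance of $\mu$,
$$\mathbb E\|\nabla u_s\|_{k-1}^2\le C_ke^{-2s}\|u\|_k^2,\qquad\mathbb E\|u_s\|_{k-1}^2\le C_k\|u\|_k^2.$$
The same bounds hold for $w$, so the induction hypothesis proves the first claim. For the second, take $w=Mu$ and use Lemma 5(i). ∎

**Lemma 7.** *Let $A$ be regular and let $\eta>0$. There are matrix polynomials $N,N'$ such that*
$$\|N-A\|,\quad\|N'-A\|,\quad\|NN'^\top-AA^\top\|\ \le\ \eta\sqrt d.$$
*Their degrees are bounded in terms of $\eta$, $\tau$ and the regularity constants of $A$ only.*

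*Proof.* We first construct $N$ with $[N]$ bounded independently of $d$.

Fix $k$, and let $\mathsf A_j$ be the Appell tensors of $\mu$. The map $\mathcal E(c_0,\dots,c_k)=\sum_jc_j\cdot\mathsf A_j$ is a bijection from tuples of symmetric tensors onto the polynomials of degree at most $k$. It has norm at most $C_k$ by (4). Its inverse is $c_j=\int\nabla^jp\,d\mu/j!$, which has norm at most $C_k$ by Lemma 5(i). Thus $\mathcal K=\mathcal E\mathcal E^*$ satisfies
$$C_k^{-1}\Pi_k\preceq\mathcal K\preceq C_k\Pi_k\quad\text{on }L^2(\mu).\tag{8}$$

Let $\mathcal K$ act entrywise on matrix fields. Let $[M]'$ be the supremum of $|\langle Mu,w\rangle|$ over polynomial vector fields $u,w$ of degree at most $k$ and unit norm. We claim that
$$[\mathcal KM]\le C_k[M]',\qquad[\mathcal KM]'\le C_k[\mathcal KM].\tag{9}$$
The second bound follows from Lemmas 6 and 5(i).

For the first, note that $\int\nabla^j\mathcal KM\,d\mu=j!\int M\otimes\mathsf A_j\,d\mu$ for $j\le k$. Up to factorials, the flattenings that enter $[\mathcal KM]$ are the coefficients of
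$$\int Me_{z+w}\,d\mu=E(z,w)^{-1}\int Me_ze_w\,d\mu.$$
By (4), the coefficients of the last integral with total degree at most $k$ have norm at most $[M]'$. The series $E^{-1}$ is bounded by Lemma 2. This proves (9).

With $C_k$ from (8), set
$$N=A-(1-\mathcal K/C_k)^rA.$$
Given $\eta'>0$, choose $k$ by Lemma 5(ii), and then $r$ by (8), so that $\|N-A\|\le\eta'\sqrt d$. Neither choice depends on $d$. The polynomial $N$ is a fixed linear combination of $\mathcal KA,\dots,\mathcal K^rA$, and $[A]'\le\sup|A|_{\rm op}$. Hence (9) gives $[N]\le C_{\eta'}$.

Now take $N'=\Pi_lA$. By Lemma 5(iii), the block $D_s=(\Pi_{2^{s+1}l}-\Pi_{2^sl})A$ has norm at most $C_k(2^sl)^{-k-1}\sqrt d$. Lemma 6, applied to the columns of $D_s^\top$, gives
$$\|N(A-N')^\top\|\le\sum_{s\ge0}\|ND_s^\top\|\le C_{\eta'}\sqrt d/l.$$
Also $\|(N-A)A^\top\|\le\eta'\sqrt d\,\sup|A|_{\rm op}$. Choose $\eta'$ small and then $l$ large. ∎

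### B.2 Comparison of the two Hessians

Let $Q$ have compact support and satisfy (M$_K$), and write $\nu=Q_t=e^{-U_t}$. In B.2 and B.3, $o(1)$ tends to zero as $K\to\infty$, for fixed $\tau$ and fixed polynomial degrees. It is uniform in $d$, $P$, $Q$ and $t\ge\tau$.

For polynomials $p,q$ of degree at most $l$,
$$|\langle p,q\rangle_\nu-\langle p,q\rangle|\le o(1)\,e^{-t}\|p\|\|q\|.\tag{10}$$
To see this, expand the Gaussian convolution. The moments of $\mu$ and $\nu$ up to order $2l$ then differ by at most $C_le^{-t}d^{-K}$. Next, expand $\nabla^jp(0)$ in a Taylor series about $x$, integrate against $\mu$ and use Lemma 5(i). This bounds the sum of the absolute coefficients of $p$ by $C_ld^{C_l}\|p\|$. Since $d\ge2$, (10) follows.

For polynomial vector fields define
$$B(u,w)=\int u^\top\nabla^2U_t\,w\,d\nu-\int u^\top\nabla^2V_t\,w\,d\mu.$$
Extend $B$ to matrices by summing over columns. Then
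$$B(N,N')=B(\mathbf I,NN'^\top),\qquad B(\mathbf I,\mathbf I)=I(Q_t)-I(P_t)=:J(t).\tag{11}$$

Let $\nabla^*_\nu$ be the divergence associated with $\nu$. For a scalar polynomial $q$, expand the squares below, use (3) for each measure, and apply (10). This gives
$$\|q+\nabla_\nu^*u\|_\nu^2=\|q+\nabla^*u\|^2+B(u,u)+o(1)\,e^{-t}(\|q\|^2+\|u\|^2).\tag{12}$$

**Lemma 8.** *Let $\eta>0$ and $\Phi_t=\Pi_kR_t$. If $k$ is large in terms of $\tau,\eta$, and $K$ is large in terms of $\tau,\eta,k$, then for all $t\ge\tau$:*

*(a) $J(t)\ge-\eta d$;*

*(b) $J'(t)\le-2J(t)+2\eta d$;*

*(c) $B(\nabla\Phi_t,\nabla\Phi_t)\le\min\{J(t)+\eta d,\ Ce^{-t}d\}$, where $C$ depends only on $\tau$.*

*Proof.* It suffices to take $\eta\le1$ and prove the bounds with $C\eta$ in place of $\eta$.

*Step 1: $B$ is bounded and almost nonnegative.* Let $\deg u\le l$, and take $q=-\Pi_m\nabla^*u$ in (12). By (5) and Lemma 5, $\|q+\nabla^*u\|^2\le C_l\|u\|^2/m$. The left side of (12) is nonnegative. Taking $m$ large and then $K$ large gives
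$$B(u,u)\ge-o(1)\|u\|^2.\tag{13}$$
This proves (a).

By Lemma 3 and (10), for large $K$,
$$B(u,u)\le\lambda_t\|u\|_\nu^2-\|u\|^2\le2\lambda_\tau e^{-t}\|u\|^2.\tag{14}$$
Since $B$ is symmetric, we obtain $|B(u,w)|\le2\lambda_\tau\|u\|\|w\|$ on polynomials of any fixed degree, once $K$ is large. The constant does not depend on that degree.

*Step 2: products.* Let $A$ be regular, and take $N,N'$ from Lemma 7. Let $l\ge\deg N+\deg N'$. Then $\Pi_lA$ is within $\eta\sqrt d$ of both $N$ and $N'$. Likewise $\Pi_l(AA^\top)$ is within $\eta\sqrt d$ of $NN'^\top$. By (11) and Step 1, for large $K$,
$$|B(\Pi_lA,\Pi_lA)-B(\mathbf I,\Pi_l(AA^\top))|\le C(1+\sup|A|_{\rm op})\,\eta d.\tag{15}$$

*Step 3: positivity.* Let $S$ be regular with $0\preceq S\preceq\lambda_\tau\mathbf I$. Choose a real polynomial $g$ with $|g(s)^2-s|\le\eta$ on $[0,\lambda_\tau]$. By Lemma 1, $A=g(S)$ is regular, and $\|AA^\top-S\|\le\eta\sqrt d$. By (13), (15) and the boundedness of $B$, for large $l$ and then large $K$,
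$$B(\mathbf I,\Pi_lS)\ge-C\eta d.\tag{16}$$

*Step 4: proof of (b).* Take $S=\nabla^2V_t-\mathbf I$ and $M=\Pi_lS$. By (10), (16) and Lemma 5,
$$\begin{aligned}\|\nabla^2U_t-\mathbf I\|_\nu^2&\ge2\langle\nabla^2U_t-\mathbf I,M\rangle_\nu-\|M\|_\nu^2\\&=2B(\mathbf I,M)+\|M\|^2+o(1)d\\&\ge\|S\|^2-C\eta d.\end{aligned}$$
Now (6) gives (b).

*Step 5: proof of (c).* Take $A=\nabla R_t$ and $S=\mathbf I-AA^\top$. By Lemma 4, $S$ is regular and nonnegative. Hence (15) and (16) give
$$B(\Pi_lA,\Pi_lA)\le J(t)+C\eta d.$$
We have $\|R_t\|^2=\mathbb E|X_\tau|^2\le d$ and $\|R_t\|_m\le C_m\sqrt d$. By Lemma 5(iii), $\|\nabla\Phi_t-A\|\le\eta\sqrt d$ for large $k$.

Taking $l\ge k$, we may therefore replace $\Pi_lA$ by $\nabla\Phi_t$ at a cost $C\eta d$. The other bound in (c) follows from (14), since $\|\nabla\Phi_t\|\le2\sqrt d$. ∎

### B.3 Proof of Theorem 2

We use the HWI inequality for Lebesgue measure (Villani, 2009, Corollary 20.13):
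$$H(\nu')-H(\nu)\le\sqrt{I(\nu)}\;W_2(\nu,\nu').\tag{17}$$
Since $I(Q_\tau)\le\lambda_\tau d$ for every $Q$, the map $Q\mapsto H(Q_\tau)$ is continuous in $W_2$. By conditioning on large balls and increasing $K$ by one, we may assume that $Q$ has compact support. Note that $\int|x|^2dQ\le2d$.

*Step 1: a coupling.* Let $Y_\tau\sim Q_\tau$ and $\dot Y_t=\nabla U_t(Y_t)-Y_t$, so that $Y_t\sim Q_t$. Both velocity fields are $O(e^{-t}(1+|x|))$, with constants that may depend on $d,P,Q$. Hence $X_t$ and $Y_t$ converge in every $L^p$ to standard Gaussian vectors. Couple the two processes so that the limits coincide.

The coefficients of $\Phi_t$ are continuously differentiable in $t$. They are bounded in $t$, by the proof of (10). Hence $\Phi_t(X_t)-\Phi_t(Y_t)\to0$ in $L^2$. Also $\Phi_\tau(x)=x$.

The time derivatives of $\Phi_t(X_t)$ and $\Phi_t(Y_t)$ are $\rho_t(X_t)$ and $\rho^Q_t(Y_t)$, where
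$$\rho_t=q_t+\nabla^*\nabla\Phi_t,\qquad\rho_t^Q=q_t+\nabla_\nu^*\nabla\Phi_t,\qquad q_t=(\partial_t+\Delta-x\cdot\nabla)\Phi_t.$$
The polynomial $q_t$ has degree at most $k$. We conclude that
$$W_2(P_\tau,Q_\tau)\le\int_\tau^\infty\big(\|\rho_t\|+\|\rho_t^Q\|_\nu\big)\,dt.\tag{18}$$

*Step 2: the velocity under $P$.* Put $r_t=R_t-\Phi_t$. For a fixed polynomial $p$ of degree at most $k$, we have $\mathbb E[r_t(X_t)\cdot p(X_t)]=0$ for all $t$. Differentiating gives
$$\langle\rho_t,p\rangle=\langle r_t,v_t\cdot\nabla p\rangle=\langle r_t,\mathsf Lp\rangle,$$
because $v_t\cdot\nabla p-\mathsf Lp$ has degree at most $k$.

Let $\vartheta_t$ be the norm of $(1-\Pi_k)\mathsf L$ on polynomials of degree at most $k$. Then
$$\|\rho_t\|\le\vartheta_t\|r_t\|+\|(1-\Pi_k)\mathsf L\Phi_t\|.\tag{19}$$
We bound this in two ways.

First, Lemma 5 gives $\vartheta_t\le Ck$ and $\|r_t\|_2\le Ck^{-2}\sqrt d$. Together with (5), it also gives $\|(1-\Pi_k)\mathsf LR_t\|\le C\sqrt{d/k}$. Hence $\|\rho_t\|\le C\sqrt{d/k}$.

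Second, let $p$ have unit norm and degree $j$, and be orthogonal to all lower degrees. By Lemma 5, $\sigma=\|\nabla p\|^2$ lies in $[j,\lambda_tj]$, and
$$\|\mathsf Lp-\sigma p\|^2\le\sigma(\lambda_tj-\sigma)\le j^2\lambda_t(\lambda_t-1)\le Cj^2e^{-2t}.$$
Summing over degrees gives $\vartheta_t\le Ck^{3/2}e^{-t}$. By (19), $\|\rho_t\|\le Ck^{3/2}e^{-t}\sqrt d$.

Combining the two bounds yields
$$\int_\tau^\infty\|\rho_t\|\,dt\le C\sqrt d\;k^{-1/2}\log k.\tag{20}$$

*Step 3: the velocity under $Q$.* We have $\|q_t\|\le\|\rho_t\|+\|\mathsf L\Phi_t\|\le C_k\sqrt d$. Summing (12) over components gives
$$\|\rho_t^Q\|_\nu^2=\|\rho_t\|^2+B(\nabla\Phi_t,\nabla\Phi_t)+o(1)\,e^{-t}d.$$
Fix $T>\tau$. By (18), (20) and Lemma 8(c),
$$W_2(P_\tau,Q_\tau)\le\int_\tau^T\sqrt{J(t)+\eta d}\;dt+C\big\{e^{-T/2}+k^{-1/2}\log k+o(1)\big\}\sqrt d.\tag{21}$$

*Step 4: the entropy gap.* On $[\tau,T]$ let
$$f(t)=J(t)+\eta d\,(2e^{2(T-t)}-1).$$
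By Lemma 8(a) and (b), $f\ge J+\eta d\ge0$ and $f'\le-2f$. Thus $\sqrt{f(s)}\le e^{-(s-t)}\sqrt{f(t)}$ for $s\ge t$, and
$$\Big(\int_\tau^T\sqrt f\Big)^2=2\int_\tau^T\sqrt{f(t)}\int_t^T\sqrt{f(s)}\,ds\,dt\le2\int_\tau^Tf.$$

Let $\Gamma(t)=H(P_t)-H(Q_t)$. By (6), $\Gamma'=-J$, so
$$\int_\tau^Tf\le\Gamma(\tau)-\Gamma(T)+\eta e^{2T}d.$$
The entropy $H(P_T)$ is at least that of the added noise. The entropy $H(Q_T)$ is at most that of the spherical Gaussian with the same second moment. Hence
$$-\Gamma(T)\le\frac d2\log\frac{1+e^{-2T}}{1-e^{-2T}}.$$

Since $W_2(P_\tau,Q_\tau)\le3\sqrt d$, (21) implies
$$W_2(P_\tau,Q_\tau)^2\le2\Gamma(\tau)+C\big\{e^{-T/2}+\eta e^{2T}+k^{-1/2}\log k+o(1)\big\}d.$$
Choose $T$, then $\eta$, then $k$, then $K$. This proves the first assertion.

*Step 5: removing the smoothing.* Let $\tau\le1$ and $I(P)\le Ld$. With absolute constants $C$,
$$W_2(P,P_\tau)+W_2(Q,Q_\tau)\le C\sqrt{\tau d}.\tag{22}$$
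By (17), and because adding independent noise increases entropy,
$$H(P_\tau)\le H(P)+C\sqrt{L\tau}\,d,\qquad H(Q_\tau)\ge H(Q)-\tau d.\tag{23}$$
Choose $\tau$ small in terms of $\varepsilon$ and $L$, and apply the first assertion with $\varepsilon/2$. ∎

### B.4 Proofs of Theorem 1 and Corollary 3

Translating both laws by the same vector, we may assume that $P$ is centered.

**Lemma 9.** *For all $K,\tau,\eta$ there is $k$ with the following property. If $d_{\rm ReLU}(P,Q)\le d^{-k}$, then some compactly supported $Q'$ satisfies* (M$_K$) *and*
$$W_1(Q,Q')\le\eta,\qquad|H(Q_\tau)-H(Q'_\tau)|\le\eta.$$

*Proof.* Put $\delta=d^{-k}$, $s=\sqrt{2\log(1/\delta)}$ and $\Omega=[-2s,2s]^d$. For $Y\sim Q$, each coordinate satisfies $\mathbb E(|Y_i|-s)_+\le4\delta$. Hence
$$a:=Q(\Omega^c)\le4d\delta/s,\qquad\mathbb E\big[|Y|\mathbf 1_{\Omega^c}(Y)\big]\le8d^{3/2}\delta.$$
Write $Q=(1-a)Q'+aQ''$, where $Q'$ is $Q$ conditioned on $\Omega$. Then $W_1(Q,Q')\le16d^{3/2}\delta$, and so $d_{\rm ReLU}(P,Q')\le17d^{3/2}\delta$.

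For the entropy, note that $H(Q_\tau)$ differs from $(1-a)H(Q'_\tau)+aH(Q''_\tau)$ by at most the binary entropy of $a$. Every law $\widetilde Q$ with a finite mean satisfies
$$-Cd\le H(\widetilde Q_\tau)\le Cd+\sqrt d\int|x|\,d\widetilde Q.$$
The upper bound comes from comparison with a product Laplace density. Thus $|H(Q_\tau)-H(Q'_\tau)|\le Cd^2\sqrt\delta$.

For the moments, use $u=u_+-(-u)_+$ and, for $j\ge2$,
$$u^j=j(j-1)\int_0^\infty b^{j-2}\{(u-b)_++(-1)^j(-u-b)_+\}\,db.$$
Take $u=\theta^\top x$. For $b\le2s\sqrt d$ use the ReLU-IPM. For larger $b$ the contribution of $Q'$ vanishes, and that of $P$ is at most $C_j\delta$.

By polarization, all moments of order at most $K$ differ by at most $C_K(s\sqrt d)^Kd^{3/2}\delta$. This is at most $d^{-K}$ when $k$ is large, uniformly in $d\ge2$. ∎

*Proof of Theorem 1.* Apply Theorem 2 to $Q'$ with accuracy $\eta$. By Lemma 9, (22) for $Q'$ and (23) for $Q$,
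$$W_1(P,Q)^2\le2\{H(P)-H(Q)\}+C\{\eta+\sqrt{(1+L)\tau}\}\,d,$$
with an absolute constant $C$. Choose $\tau$ and $\eta$, then $K$, then $k$. ∎

*Proof of Corollary 3.* Suppose the entropy gaps are $o(d)$. Then Theorem 2, Lemma 9 and (22) give $\limsup W_1(P,Q)/\sqrt d\le C\sqrt\tau$ for every $\tau\le1$, with an absolute constant $C$.

Conversely, suppose $W_1(P,Q)=o(\sqrt d)$, and apply Lemma 9 with $K=4$. Under both $P$ and $Q'$, the mean of $|x|^4$ is $O(d^2)$. By Hölder's inequality, $W_2(P,Q')=o(\sqrt d)$. Now apply (17) to $P_\tau$ and $Q'_\tau$ in both orders. ∎

### B.5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Center $P$ and put $s=\sqrt{\log n}$. Let $D$ be the supremum defining $d_{\rm ReLU}(P,\widehat P_n)$, restricted to $|b|\le s$. Symmetrization and contraction, as in Park et al. (2025), give $\mathbb ED\le4(\sqrt d+s)/\sqrt n$.

For $b<-s$, monotonicity in $b$ bounds the discrepancy by $D+e^{-s^2/2}$. For $b>s$, the identity $u_+=u+(-u)_+$ adds at most the norm of the sample mean. Hence
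$$\mathbb E\,d_{\rm ReLU}(P,\widehat P_n)\le10\sqrt{d\log n/n}.\tag{24}$$

By Markov's inequality, $P$ is feasible with the stated probability. On that event $H(\widehat Q)\ge H(P)-\varepsilon d$ and $d_{\rm ReLU}(P,\widehat Q)\le2n^{-1/3}\le d^{-k}$. Apply Theorem 1. ∎

*Proof of Theorem 6.* Dilation by $\sqrt d$ multiplies $d_{\rm ReLU}$ and $W_1$ by $\sqrt d$ and preserves entropy differences. The dilated reference law satisfies the assumptions of Theorem 1. Hence
$$W_1(P,P_s^h)^2\le2\{H(P)-H(P_s^h)\}/d+\varepsilon.$$
By Jensen's inequality, $|\int\phi\circ g\,d(P-P_s^h)|\le W_1(P,P_s^h)^{\beta\wedge1}$. Sum over $s$. ∎

### B.6 Proof of Proposition 4

(i) Let $P$ be standard Gaussian and $n=\lceil e^{\sqrt d}\rceil$. By (24), we can choose $z_1,\dots,z_n$ whose empirical measure is within ReLU-IPM $n^{-1/3}$ of $P$ and whose average norm is $(1+o(1))\sqrt d$.

Fix $a\in(0,1)$, and let $Q$ be the law of $\sqrt a\,z_i+\sqrt{1-a}\,G$ with $i$ uniform. Conditioning on $G$ gives $d_{\rm ReLU}(P,Q)\le n^{-1/3}$. Conditioning on $i$ gives
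$$H(P)-H(Q)\le-\tfrac d2\log(1-a).$$

The 1-Lipschitz function $x\mapsto\max_ix^\top z_i/|z_i|$ has mean at most $\sqrt{2\log n}$ under $P$. Under $Q$ its mean is at least $(1-o(1))\sqrt{ad}$. Thus $W_1(P,Q)^2\ge(a-o(1))d$. Any valid constant is therefore at least $2a/|\log(1-a)|$, which tends to 2 as $a\to0$.

(ii) By Gallager (1963), for infinitely many $m$ there is a zero-one matrix $\mathbf A$ of size $m\times m/2$ with the following properties. It has three ones in each row and six in each column. Any $r=\lfloor c_0m\rfloor$ of its rows are linearly independent modulo 2, and hence over $\mathbb Q$. Here $c_0>0$ is an absolute constant.

Let $z$ be uniform on $[0,1]^{m/2}$, and put
$$X=\big(e^{2\pi i(\mathbf Az)_j}\big)_{j\le m}\in\mathbb C^m=\mathbb R^d.$$
Any $r$ complex coordinates of $X$ are independent and uniform on the circle. Let $Y$ have $m$ independent such coordinates. Let $P$ and $Q$ be the laws of $X+\sigma G$ and $Y+\sigma G$, where $0<\sigma\le1$. Both are $C$-Lipschitz images of standard Gaussians, and $I(P)\le d/\sigma^2$.

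Rounding $z$ to a grid of mesh $\sigma$ gives $H(P)\le\frac32m\log\sigma+Cm$. Each complex coordinate of $Q$ has density at most $C/\sigma$, so $H(Q)\ge m\log\sigma-Cm$. Fix $\sigma$ so small that $H(Q)\ge H(P)+d$.

The marginals $\theta^\top X$ and $\theta^\top Y$ are uniformly sub-Gaussian and share their first $r$ moments. The characteristic functions of the corresponding marginals of $P$ and $Q$ therefore differ at $s$ by at most
$$\psi(s)=2e^{-\sigma^2s^2/2}\min\{1,(C|s|/\sqrt r)^r\}.$$
Fourier inversion gives $d_{\rm ReLU}(P,Q)\le\int\psi(s)s^{-2}ds\le e^{-cd}$ for large $d$. Finally, shrink both laws by a constant factor to make the Lipschitz constant 1. ∎
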